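# Testing Constancy in Varying Coefficient Modal Regression: Finite-Sample Validity and Minimax Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small a departure from constant coefficients can be detected in the semiparametric partially linear varying coefficient (SPLVC) modal regression, with known bounds on covariates and coefficients. We construct tests whose level holds in finite samples when the errors are only known to be conditionally unimodal. We then determine the minimax $L_2$ separation exponent. The alternatives have a regular design, $s$-Hölder coefficients of a $q$-dimensional index, and unimodal $r$-Hölder error densities with a quadratic peak; the lower bounds take the constant defining this class to be sufficiently large. Put $\nu=q/s$ and $\kappa=(2r+1)/(r-1)$. For $r<2$ the rate is $(n\log^3n)^{-1/(5+\nu)}$, attained with no bandwidth choice, and the same exponent holds at $r=2$. For $r>2$ the rate is $n^{-1/(\kappa+\nu/2)}$, so the exponent jumps at two derivatives. Requiring the level to hold for all unimodal errors leaves the exponent unchanged when $r\le2$. When $r>2$ it changes the rate to $n^{-1/E}$ up to logarithmic factors, where $E=\min\{5+\nu/2,\ \max\{5,(5+2\kappa+2\nu)/3\}\}$.

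**Keywords:** Chebyshev polynomial, Finite-sample inference, Goodness-of-fit test, Minimax separation, Modal regression.

**JEL Classification:** C12, C14, C21.

## 1 Introduction

Varying coefficient models let the effect of a covariate change with an index while keeping the interpretation of a linear regression. Ullah, Wang and Yao (2023) study this structure for the conditional mode through the SPLVC modal regression

$$Y=X^\top\alpha(U)+Z^\top\beta+\epsilon,\qquad \mathrm{Mode}(\epsilon\mid X,Z,U)=0,\qquad U\in[0,1]^q. \tag{1.1}$$

It extends the linear modal regression of Lee (1989), Kemp and Santos Silva (2012), and Yao and Li (2014). Modal estimators converge slowly, so it is costly to let coefficients vary without need. A basic question is therefore whether

$$\mathcal H_0:\ \alpha(\cdot)\text{ is constant}. \tag{1.2}$$

For mean regression this question is well understood. The benchmark separation rate for $s$-smooth alternatives is $n^{-1/(2+\nu/2)}$ with $\nu=q/s$ (Horowitz and Spokoiny, 2001; Guerre and Lavergne, 2002; Ingster and Suslina, 2003). Compared with estimation, testing halves $\nu$. Generalized likelihood ratio tests attain this rate with a null limit free of nuisance parameters (Fan, Zhang and Zhang, 2001).

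Much less is known for the mode. Ullah, Wang and Yao (2023) adapt the likelihood ratio statistic, find that its null limit involves unknown densities, and calibrate it by a bootstrap. Their power theorem concerns fixed alternatives, and they list convenient inference and bandwidth selection among the open problems. Other procedures with covariates are also asymptotic and need smooth densities (Dimitriadis, Patton and Schmidt, 2019; Zhang, Kato and Ruppert, 2023). Finite-sample inference is available for a single unimodal distribution (Edelman, 1990; Paul and Kuchibhotla, 2025; Wang and Ramdas, 2026). We know of no earlier finite-sample test of (1.2), and of no separation rate for it.

This paper supplies both. We distinguish tests that keep their level within the model from tests that keep it for every conditionally unimodal error. Table 1 gives the rates under conditions C1–C5 below, with a quadratic peak and a sufficiently large class constant.

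**Table 1: Minimax Separation Rates**

| Smoothness of the error density | Level within the model | Level for all unimodal errors |
|---|---|---|
| $0\le r<2$ | $(n\log^3n)^{-1/(5+\nu)}$ | $(n\log^3n)^{-1/(5+\nu)}$ |
| $r=2$ | $n^{-1/(5+\nu)+o(1)}$ | $n^{-1/(5+\nu)+o(1)}$ |
| $r>2$, $\kappa+\nu<5$ | $n^{-1/(\kappa+\nu/2)}$ | $n^{-1/5}$ |
| $r>2$, $\kappa+\nu\ge5$, $4\kappa+\nu\le20$ | $n^{-1/(\kappa+\nu/2)}$ | $n^{-3/(5+2\kappa+2\nu)}$ † |
| $r>2$, $4\kappa+\nu\ge20$ | $n^{-1/(\kappa+\nu/2)}$ | $n^{-1/(5+\nu/2)}$ † |

Note: $\kappa=(2r+1)/(r-1)$. A dagger means up to powers of $\log n$.

Two features stand out. First, the halving of $\nu$ is absent up to two derivatives and appears in full immediately afterwards. Second, validity under unimodality alone costs nothing in the exponent for rough densities, while for smooth densities its cost has three regimes. These are attained by statistics of degree one, three and two, respectively.

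Several tools come from earlier work. Comparing the probabilities of intervals on one side of a mode underlies Paul and Kuchibhotla (2025). Inverting sign statistics gives finite-sample inference for quantile regression in Chernozhukov, Hansen and Jansson (2009). Unbiased polynomial statistics and moment matching go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011), Wu and Yang (2019), and Kania et al. (2025). Our lower bound for rough densities uses the one-sided priors of Juditsky and Nemirovski (2002), from which Blanchard, Carpentier and Gutzeit (2018) derived a lower bound with a factor $\log^{-3/2}$ for testing a Gaussian orthant. Here we embed these priors in unimodal densities and give a test that attains the resulting logarithm. The three smooth regimes need different tests and a different least favorable construction.

Section 2 treats errors with little or no smoothness, Section 3 treats smooth errors, and Section 4 concludes. All proofs are in the supplement.

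## 2 Testing with Unimodal Errors

### 2.1 Setting

Write $W=(X^\top,Z^\top)^\top\in\mathbb R^d$, $\theta=(\alpha^\top,\beta^\top)^\top$ and $V=(W,U)$, where $X$ has at least one coordinate. We observe $n$ i.i.d. copies of $(Y,V)$. Bounds on $\|W\|$ and $\|\theta(u)\|$ are assumed known, and units are chosen so that both vectors lie in the closed unit ball $\mathbb B$.

For $a\in\mathbb B$, let $\rho_a=\|\theta-a\|_2$, the norm being that of $L_2([0,1]^q)$. The distance from the null is $\rho(\theta)=\min_a\rho_a$, attained at $\bar\theta=\int\theta$. The Hölder class $\Sigma(s,L)$ consists of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, the highest ones being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. We use the following conditions.

**C1** Given $V$, the distribution function of $\epsilon$ is convex on $(-\infty,0)$ and concave on $(0,\infty)$.

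**C2** $U$ has a density with values in $[1/L,L]$, and $\mathbb E(WW^\top\mid U)\succeq I/L$.

**C3** The components of $\theta$ belong to $\Sigma(s,L)$, where $s>0$.

**C4** Given $V=v$, $\epsilon$ has a density $f_v\le L$ that is monotone on each half-line. It satisfies $f_v(\pm2/L)\ge1/L$ and $f_v(\pm t)-f_v(\pm2t)\ge t^\gamma/L$ for $0<t\le1/L$, where $\gamma\ge1$.

**C5** $f_v\in\Sigma(r,L)$ for every $v$. For $r=0$ this condition is void.

C1 allows skewness, heavy tails, flat pieces and an atom at zero. C4 is a peak condition in the style of Sager (1975), and $\gamma=2$ is the usual quadratic peak. No condition requires the error law to be continuous in the covariates.

Let $\mathcal P_{r,\gamma}$ be the class of laws satisfying C1–C5. Let $\mathcal N$ be the class of laws satisfying C1 with $\theta$ constant, with no further restriction on the design. Fix $\tau\in(0,1/4)$.

Define $\rho_n^{\rm uni}$ as the infimum of all $\rho$ for which some test has level $\tau$ on $\mathcal N$ and power at least $1-\tau$ on $\{P\in\mathcal P_{r,\gamma}:\rho(\theta)\ge\rho\}$. Define $\rho_n^{\rm mod}$ in the same way, with the level required only on $\mathcal N\cap\mathcal P_{r,\gamma}$. Clearly $\rho_n^{\rm mod}\le\rho_n^{\rm uni}$. All lower bounds assume $L\ge L_0$, where $L_0$ depends only on $(d,q,s,r,\gamma)$.

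**Remark 1.** *C1 is stronger than having a unique global mode. Some such restriction is needed for distribution-free validity, because a thin spike of arbitrarily small mass moves the global mode anywhere (compare Donoho, 1988).*

### 2.2 The Chebyshev Test

We handle the unknown constant by test inversion. For $h>0$, fix a maximal $h$-separated subset of $\mathbb B$, and let $a_h$ be a nearest point of this grid to $a$. A *local test at scale $h$* is computed from the residuals $e_i=Y_i-W_i^\top a_h$. A value $a$ is *discarded* if some local test, at some scale $h$, rejects at $a_h$. We reject $\mathcal H_0$ when every $a\in\mathbb B$ is discarded. Only finitely many grid points are involved.

Let $I_j=(jh,(j+1)h]$, and define the scores

$$\psi_j^\pm(e)=1\{\pm e\in I_j\}-1\{\pm e\in I_1\},\qquad j\ge2.$$

If $\theta\equiv a$, the residual is conditionally unimodal about a point of $[-h,h]$. Hence

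$$\mathbb E\{\psi_j^\pm(e)\mid V\}\le0. \tag{2.1}$$

We check (2.1) in *cells*. A cell is the product of a cube of side $\omega$ in $[-1,1]^d$ and a cube of side $\delta$ in $[0,1]^q$, where $\omega$ and $\delta$ are dyadic (powers of two). There are $K=(2/\omega)^d\delta^{-q}$ cells. Let $T_D$ denote the Chebyshev polynomial of degree $D$.

**Algorithm 1** (Chebyshev test). Put $\ell=\lceil\log_2n\rceil$ and $\tau_0=\tau/(4\ell^4)$. For all $h,\delta,\omega\in\{2^{-1},\dots,2^{-\ell}\}$, all $j\in\{2,\dots,\ell+1\}$ and both signs, use the following local test, with $\lambda=\log(K/\tau_0)$.

1. Collect the $N_k$ nonzero scores $\psi_j^\pm(e_i)$ in cell $k$.
2. Reject if, in some cell, their sum exceeds $\sqrt{2N_k\lambda}$.
3. Put $D_k=\lfloor\min\{N_k,N_k^{1/4}\lambda^{3/4}\}/100\rfloor$ and $P_k(x)=T_{D_k}(1+2x)$. Obtain $\hat P_k$ by replacing each power $x^m$ with the average of all products of $m$ distinct scores in the cell.
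4. Reject also if $\sum_k(\hat P_k-1)>e^{9\lambda/16}$.

The difficulty is that (2.1) can be very slack in some cells and so mask small violations in others. The polynomial $P_k$ stays in $[-1,1]$ however slack the inequality is, and it grows quickly once the inequality fails.

### 2.3 Level, Power and Optimality

**Theorem 2.1.** *For every $n\ge2$, Algorithm 1 has level $\tau$ on $\mathcal N$.*

Put $\bar\rho_n=(n\log^3n)^{-1/(2\gamma+1+\nu)}$.

**Theorem 2.2.** *There is a constant $A$ such that, with probability tending to one uniformly over laws satisfying C1–C4, Algorithm 1 discards every $a$ with $\rho_a\ge A\bar\rho_n$. In particular, its power tends to one uniformly when $\rho(\theta)\ge A\bar\rho_n$.*

The algorithm uses none of $s$, $\gamma$ and $L$. The next theorem shows that knowing them would not improve the rate for rough densities.

**Theorem 2.3.** *Let $\gamma\ge1$ and $L\ge L_0$. If $0\le r<\gamma$, then over $\mathcal P_{r,\gamma}$,*

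$$\rho_n^{\rm mod}\asymp\rho_n^{\rm uni}\asymp(n\log^3n)^{-1/(2\gamma+1+\nu)}.$$

*If $r=\gamma$, then for large $n$,*

$$n^{-1/(2\gamma+1+\nu)}e^{-C\sqrt{\log n}}\le\rho_n^{\rm mod}\le\rho_n^{\rm uni}\le C\bar\rho_n .$$

For $r=\gamma=2$, the densities in the lower bound are infinitely differentiable, have uniformly bounded second derivatives, and have uniformly negative curvature at the mode. Thus these properties do not suffice to halve $\nu$.

## 3 Testing with Smooth Error Densities

From now on $\gamma=2$ and $r>2$, so that $2<\kappa<5$.

### 3.1 Product Tests

Let $\phi$ be supported on $[-1,1]$ with $|\phi|\le1/2$ and $c_\phi=\int t\phi(t)dt>0$, and suppose $\int t^j\phi(t)dt=0$ for all integers $0\le j<r$ with $j\neq1$. At scale $h$ put $H=h^{1/(r-1)}$. The score $\phi(e/H)$ is more informative than $\psi_2^\pm$, but unimodality does not determine the sign of its mean. We use it only in ways that preserve the sign in (2.1).

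Split the sample into parts $0,1,2,3$ of size $m=\lfloor n/4\rfloor$. Part 0 provides weights $w_k\ge0$. Take $l\le3$ scores, each bounded by one and vanishing outside an interval called its window. Let $A_{jk}$ be the sum of score $j$ over the observations of part $j$ in cell $k$. Let $N_{jk}$ count those among them whose residual lies in the window. The *product test* of level $\tau'$ rejects when $Q>4\hat\sigma/\tau'$, where

$$Q=\sum_kw_k\prod_{j=1}^lA_{jk},\qquad \hat\sigma^2=\sum_kw_k^2\sum_{j=1}^lN_{jk}\prod_{i\ne j}(N_{ik}+A_{ik}^2). \tag{3.1}$$

The next algorithm uses small constants $c_0$, $\omega$ and $\zeta\le1/4$. They are chosen in the proof and matter only for power.

**Algorithm 2** (Product test). Run Algorithm 1 at level $\tau/2$. In addition, use the scales $h=2^in^{-1/5}\le\zeta$, $i\ge1$. At each scale, let $\delta$ be the largest dyadic number not exceeding $c_0h^{1/s}$, and let $B_k$ be the sum of $\phi(e/H)$ over part 0 in cell $k$. Put

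$$\Lambda=(1+\sqrt{nH/K})\log^2n,\qquad\mathcal B=\{k:|B_k|>2\Lambda\},$$

$$\chi^\pm(e)=\pm\phi(e/H)+c_\phi H(h/\zeta)1\{|e|\le H\}.$$

Apply five product tests, each of level $\tau_h=\tau/(20i^2)$.

1. *Linear*, for each sign: score $\psi_2^\pm$, with weights $(\pm B_k)_+1\{k\in\mathcal B\}$.
2. *Quadratic*: scores $\psi_2^+$ and $-\psi_2^-$, with weights $1$.
3. *Cubic*, for each sign: scores $\chi^\pm,\chi^\pm,\psi_2^\pm$, with weights $1\{k\notin\mathcal B\}$.

The linear test learns the direction of the departure in each cell and then verifies it. The quadratic test uses the fact that, under the null, the density cannot slope the same way on both sides of the mode. The cubic test covers cells where the direction cannot be learned. Its first two factors estimate a square, which is nonnegative whatever the bias of the kernel.

### 3.2 Minimax Rates

**Theorem 3.1.** *Let $r>2$ and $L\ge L_0$. Over $\mathcal P_{r,2}$, we have $\rho_n^{\rm mod}\asymp n^{-1/(\kappa+\nu/2)}$.*

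The rate combines the exponent $\kappa$ for estimating a single mode (Tsybakov, 1990) with the usual halving of $\nu$. As $r\downarrow2$ the exponent tends to $1/(5+\nu/2)$, whereas at $r=2$ it equals $1/(5+\nu)$.

**Theorem 3.2.** *For every $n\ge4$, Algorithm 2 has level $\tau$ on $\mathcal N$. Let $r>2$, $L\ge L_0$, and*

$$E=\min\Big\{5+\frac\nu2,\ \max\Big\{5,\frac{5+2\kappa+2\nu}3\Big\}\Big\}.$$

*Over $\mathcal P_{r,2}$, for large $n$,*

$$c\,(n\log^3n)^{-1/E}\le\rho_n^{\rm uni}\le(\log^{17}n/n)^{1/E}.$$

*If $\kappa+\nu<5$, then $\rho_n^{\rm uni}\asymp n^{-1/5}$. Algorithm 2 attains both upper bounds.*

**Remark 2.** *Take $q=1$, $s=2$ and $r=4$, the orders of smoothness used by Ullah, Wang and Yao (2023). Under C1–C5, the optimal rate is $n^{-4/13}$ within the model and $n^{-1/5}$ among tests valid for all unimodal errors. With $r<2$ both rates become $(n\log^3n)^{-2/11}$.*

## 4 Concluding Remarks

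Under conditional unimodality and known bounds on covariates and coefficients, constancy in the SPLVC modal regression can be tested at a guaranteed level without density estimation or resampling. For quadratic peaks and regular designs, we have determined the separation exponent for every $r$, $s$ and $q$, under both notions of level.

Factors of order $n^{o(1)}$ remain undetermined at $r=\gamma$, and in Theorem 3.2 when $\kappa+\nu\ge5$. We have not treated null hypotheses that leave some coefficients varying. Our constants are conservative, the grid search is exponential in $d$, and we make no claim about power at moderate sample sizes.

## References

Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the Curse of Dimensionality: The Case of Goodness-of-Fit Testing in Arbitrary Dimension. *Journal of Nonparametric Statistics*, 30, 448-471.

Blanchard, G., Carpentier, A., and Gutzeit, M. (2018). Minimax Euclidean Separation Rates for Testing Convex Hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12, 3713-3735.

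Cai, T. T. and Low, M. G. (2011). Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional. *The Annals of Statistics*, 39, 1012-1041.

Chernozhukov, V., Hansen, C., and Jansson, M. (2009). Finite Sample Inference for Quantile Regression Models. *Journal of Econometrics*, 152, 93-103.

Dimitriadis, T., Patton, A. J., and Schmidt, P. (2019). Testing Forecast Rationality for Measures of Central Tendency. *arXiv:1910.12545*.

Donoho, D. L. (1988). One-Sided Inference about Functionals of a Density. *The Annals of Statistics*, 16, 1390-1420.

Edelman, D. (1990). A Confidence Interval for the Center of an Unknown Unimodal Distribution Based on a Sample of Size 1. *The American Statistician*, 44, 285-287.

Fan, J., Zhang, C., and Zhang, J. (2001). Generalized Likelihood Ratio Statistics and Wilks Phenomenon. *The Annals of Statistics*, 29, 153-193.

Guerre, E. and Lavergne, P. (2002). Optimal Minimax Rates for Nonparametric Specification Testing in Regression Models. *Econometric Theory*, 18, 1139-1171.

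Horowitz, J. L. and Spokoiny, V. G. (2001). An Adaptive, Rate-Optimal Test of a Parametric Mean-Regression Model against a Nonparametric Alternative. *Econometrica*, 69, 599-631.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Juditsky, A. and Nemirovski, A. (2002). On Nonparametric Tests of Positivity/Monotonicity/Convexity. *The Annals of Statistics*, 30, 498-527.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing Imprecise Hypotheses. *arXiv:2510.20717*.

Kemp, G. C. R. and Santos Silva, J. M. C. (2012). Regression towards the Mode. *Journal of Econometrics*, 170, 92-101.

Lee, M. (1989). Mode Regression. *Journal of Econometrics*, 42, 337-349.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On Estimation of the $L_r$ Norm of a Regression Function. *Probability Theory and Related Fields*, 113, 221-253.

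Paul, M. and Kuchibhotla, A. K. (2025). Finite Sample Valid Confidence Sets of Mode. *arXiv:2503.23711*.

Sager, T. W. (1975). Consistency in Nonparametric Estimation of the Mode. *The Annals of Statistics*, 3, 698-706.

Tsybakov, A. B. (1990). Recursive Estimation of the Mode of a Multivariate Distribution. *Problems of Information Transmission*, 26, 31-37.

Ullah, A., Wang, T., and Yao, W. (2023). Semiparametric Partially Linear Varying Coefficient Modal Regression. *Journal of Econometrics*, 235, 1001-1026.

Wang, H. and Ramdas, A. (2026). E-values and Sequential Power-One Tests for Monotonicity and Unimodality. *arXiv:2604.20612*.

Wu, Y. and Yang, P. (2019). Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen. *The Annals of Statistics*, 47, 857-883.

Yao, W. and Li, L. (2014). A New Regression Model: Modal Linear Regression. *Scandinavian Journal of Statistics*, 41, 656-671.

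Zhang, T., Kato, K., and Ruppert, D. (2023). Bootstrap Inference for Quantile-Based Modal Regression. *Journal of the American Statistical Association*, 118, 122-134.

# Supplement: Proofs of Theorems

Constants $c,C>0$ may depend on $(d,q,s,r,\gamma,L,\tau)$ and may change from line to line. Except in statements about level, $n$ is large. We write $p_k$ for the probability of cell $k$, so that $p_k\le L\delta^q$ under C2.

## S1 Auxiliary Lemmas

**Lemma S1.** *Let $\hat P$ be the estimate in Algorithm 1 of $P(\mu)=T_D(1+2\mu)$, based on $N$ i.i.d. signs with mean $\mu$. Then $\mathbb E\hat P=P(\mu)$ and*

$$\mathrm{Var}(\hat P)\le e^{\lambda/8}\max\{1,P(\mu)\}^2 .$$

*Moreover, $|P|\le1$ on $[-1,0]$, and $D^4\mu^2/24\le P(\mu)\le e^{2D\sqrt\mu}$ on $[0,1]$.*

*Proof.* The last bounds follow from $|T_D|\le1$ on $[-1,1]$ and $P(\mu)=\cosh(2D\operatorname{arsinh}\sqrt\mu)$ for $\mu\ge0$. Unbiasedness is immediate. The Hoeffding decomposition gives

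$$\mathrm{Var}(\hat P)=\sum_{m=1}^D\Big(\frac{P^{(m)}(\mu)}{m!}\Big)^2\frac{(1-\mu^2)^m}{\binom Nm}.$$

On $[-1,1]$ we have the classical bound $|T_D^{(m)}|\le T_D^{(m)}(1)=\prod_{i<m}(D^2-i^2)/(2i+1)$. For $x\ge1$, the ratio $T_D^{(m)}(x)/T_D(x)$ is a sum of products of terms $1/(x-x_i)$, where the $x_i\in(-1,1)$ are the roots of $T_D$. It therefore decreases in $x$. Together these facts give

$$\frac{|P^{(m)}(\mu)|}{m!}\le\frac{(2D)^{2m}}{(2m)!}\max\{1,P(\mu)\}.$$

Now use $(2m)!\ge(2m/e)^{2m}$, $\binom Nm\ge(N/m)^m$ and $D^4\le N\lambda^3/100^4$. With $x=(e/100)^{4/3}\lambda$, the variance divided by $\max\{1,P(\mu)\}^2$ is at most

$$\sum_{m\ge1}(x/m)^{3m}\le\Big(\sum_{m\ge1}x^m/m!\Big)^3\le e^{3x}\le e^{\lambda/8}.\qquad\square$$

The next lemma adapts the known fact that histograms retain a fixed share of the $L_2$ norm of a Hölder function (see Arias-Castro, Pelletier and Saligrama, 2018).

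**Lemma S2.** *Assume C2 and C3. For every $\eta\in(0,1)$ there are $c_0>0$ and a dyadic $\omega$ with the following property. Let $a\in\mathbb B$, let $\delta\le c_0\rho_a^{1/s}$ be dyadic, and put $\Delta(w,u)=w^\top\{\theta(u)-a\}$. Let $\Delta_k$ be the infimum of $|\Delta|$ over cell $k$. Call the cell regular if $p_k\ge c_0\delta^q$ and the oscillation of $\Delta$ on it is at most $\eta\Delta_k$. Then*

$$\sum_{k\ \rm regular}p_k\Delta_k^2\ge\rho_a^2/(8L^2).$$

*Proof.* Let $\delta_0=\delta/\omega$. Given $\omega$, a small $c_0$ ensures $\delta_0\le1$ and $\delta_0^s\le\omega\rho_a$. On each cube $Q$ of side $\delta_0$, the function $\theta-a$ is within $C\delta_0^s$ of a polynomial of degree less than $s$. Let $m_Q^2$ be the average of $\|\theta-a\|^2$ on $Q$. By equivalence of norms on polynomials, every cell lying over $Q$ satisfies

$$\sup\nolimits_k|\Delta|\le C(m_Q+\delta_0^s),\qquad \operatorname{osc}_k\Delta\le C(\omega m_Q+\delta_0^s),$$

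with $C$ free of $\omega$. Summing gives

$$\sum_kp_k(\operatorname{osc}_k\Delta)^2\le C\omega^2\rho_a^2,\qquad \delta^q\sum_k\sup\nolimits_k\Delta^2\le C\omega^{-d}\rho_a^2 .$$

By C2, $\mathbb E\Delta^2\ge\rho_a^2/L^2$. Cells that fail the oscillation condition have $\sup_k|\Delta|\le(1+1/\eta)\operatorname{osc}_k\Delta$. They contribute at most $\rho_a^2/(4L^2)$ to $\mathbb E\Delta^2$ once $\omega$ is small. Cells with $p_k<c_0\delta^q$ contribute at most the same amount once $c_0$ is small. On regular cells $\Delta^2\le4\Delta_k^2$, and the claim follows. □

**Lemma S3.** *Consider the product test (3.1), and let $a_{jk}=\mathbb EA_{jk}$.*

*(i) If $\prod_ja_{jk}\le0$ for all $k$, the test rejects with probability at most $\tau'$.*

*(ii) Condition on the weights. Let $v_j\ge\max_k\mathbb EN_{jk}$ and*

$$\sigma^2=\sum_kw_k^2\sum_jv_j\prod_{i\ne j}(v_i+a_{ik}^2).$$

*Then $\mathrm{Var}(Q)\le\sigma^2$. If $\mathbb EQ>0$, the test fails to reject with probability at most $C/(\tau'^2\mathcal R)$, where $\mathcal R=(\mathbb EQ)^2/\sigma^2$.*

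*Proof.* (i) Condition on part 0 and on which observations are counted in each $N_{jk}$. The $A_{jk}$ are then independent, with variances at most $N_{jk}$. Their means $\bar a_{jk}$ are nonnegative multiples of $a_{jk}$. So $Q$ has conditional mean at most zero and conditional variance at most $\bar\sigma^2$, where $\bar\sigma^2$ is $\hat\sigma^2$ with $\bar a$ in place of $A$. If $\bar\sigma=0$, then $Q=0$ and there is no rejection.

Otherwise write $\bar\sigma^2=\sum x_\iota$ and $\hat\sigma^2=\sum y_\iota$, summing over the nonzero terms $\iota=(k,j)$. For $N\ge1$,

$$\frac{N+\bar a^2}{N+A^2}\le2+\frac{2(A-\bar a)^2}N,$$

and the right side has mean at most 4. Thus $\mathbb E(x_\iota/y_\iota)\le16$. By Cauchy–Schwarz, $\bar\sigma^2/\hat\sigma^2\le\sum x_\iota(x_\iota/y_\iota)/\sum x_\iota$, so $\mathbb E(\bar\sigma^2/\hat\sigma^2)\le16$. A second use of Cauchy–Schwarz gives $\mathbb E(|Q-\mathbb EQ|/\hat\sigma)\le4$, and Markov's inequality applies.

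(ii) The vectors $(A_{jk})_k$ are independent across $j$, with covariance matrices at most $v_jI$. Expand $Q-\mathbb EQ$ according to the nonempty set $S$ of centered factors. The resulting terms are orthogonal, and term $S$ has variance at most $\sum_kw_k^2\prod_{j\in S}v_j\prod_{j\notin S}a_{jk}^2$. Their sum is at most $\sigma^2$. Also $\mathbb E\hat\sigma^2\le4\sigma^2$. Now apply Chebyshev's inequality to $Q$ and Markov's inequality to $\hat\sigma^2$. □

**Setting for the lower bounds.** Fix any design satisfying C2. For small $t>0$, divide $[0,1]^q$ into $K=\lfloor t^{-1/s}\rfloor^q\asymp t^{-\nu}$ equal cubes. Let $\vartheta\ne0$ be smooth, supported inside the unit cube, with $|\vartheta|\le1$ and $\int\vartheta=0$. Let $\vartheta_k$ be its copy on cube $k$. For $|\xi_k|\le1$ and $L\ge L_0$, the function

$$\theta=\Big(t\sum_k\xi_k\vartheta_k,0,\dots,0\Big)^\top$$

satisfies C3, and $\rho(\theta)^2=t^2\|\vartheta\|_2^2K^{-1}\sum_k\xi_k^2$. For $v=(w,u)$ with $u$ in cube $k$, put $b=b(v)=tw_1\vartheta_k(u)$. Then $|b|\le t$ and $w^\top\theta(u)=\xi_kb$.

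Let $f_0$ be an even density equal to $1-|y|^\gamma/\gamma$ on $[-\frac14,\frac14]$. We take it smooth off zero, with $f_0'<0$ on $(0,\infty)$ and with bounded derivatives on $[\frac14,\infty)$. Let $f_1$ be a smooth density supported on $[-1,1]$ and constant on $[-\frac14,\frac14]$. For $z$ supported in $[-\frac14,\frac14]$, put

$$\Pi z=z-f_1\int z .$$

If $|\int z|$ is small, then $f_0+\Pi z$ equals $f_0+z$ plus a constant on $[-\frac14,\frac14]$. Outside this interval it is positive and decreases away from zero. Also $\int(\Pi z)^2/f_0\le C\int z^2$.

In each cube we independently draw a function $z=z_v(y)$, from prior $\pi_0$ under the null and from prior $\pi_1$ under the alternative. Given $V=v$, the response has density $f_0+\Pi z_v$. We view $z$ as an element of $L_2(P_{V\mid\rm cube}\otimes dy)$, and write $m_j^0,m_j^1$ for the means of $z^{\otimes j}$ under the two priors.

**Lemma S4.** *For a suitable constant $C$, let $\Xi$ be the maximum over cubes of*

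$$\sum_{j\ge1}\frac{(Cn/K)^j}{j!}\|m_j^0-m_j^1\|^2 .$$

*The total variation distance between the two mixtures of the sample is at most $K\sqrt\Xi$. If either prior gives mass at least $1/2$ to $z=0$, it is at most $\sqrt{2K\Xi}$.*

*Proof.* Condition on the allocation of observations to cubes, which has the same law under both mixtures. The cubes are then independent. In a cube with $N$ observations, the likelihood ratios against $z=0$ are $\mathcal L_\iota=\mathbb E_{\pi_\iota}\prod_i\{1+(\Pi z_{V_i}/f_0)(Y_i)\}$. Since $\int\Pi z=0$, expanding the product gives orthogonal terms. Hence

$$\|\mathcal L_0-\mathcal L_1\|^2\le\sum_j\binom NjC^j\|m_j^0-m_j^1\|^2.$$

Because $\mathbb E\binom Nj\le(nL/K)^j/j!$, the mean of this bound is at most $\Xi$. The first claim follows from subadditivity of total variation. In the second case one likelihood ratio is at least $1/2$, so the squared Hellinger distance in the cube is at most $2\|\mathcal L_0-\mathcal L_1\|^2$. Squared Hellinger distance is subadditive and dominates squared total variation. □

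Suppose the distance is at most $1/4$, the null prior is supported on the relevant null class, and the alternative prior gives probability $1-o(1)$ to $\{P\in\mathcal P_{r,\gamma}:\rho(\theta)\ge\rho\}$. Then the two maximal errors of any test sum to at least $3/4-o(1)>2\tau$. So $\rho$ is a lower bound for the separation rate.

## S2 Proofs for Section 2

### S2-1: Proof of Theorem 2.1

Let $\theta\equiv a$. Rejection requires one of the $2\ell^4$ local tests to reject at its grid point $a_h$. Fix such a test, and condition on which observations have a nonzero score in each cell. Those scores are then independent signs with a common mean $\mu_k$ in cell $k$, and $\mu_k\le0$ by (2.1).

By Hoeffding's inequality, Step 2 rejects with probability at most $Ke^{-\lambda}=\tau_0$. By Lemma S1, the statistic in Step 4 has mean at most zero and variance at most $Ke^{\lambda/8}$. It therefore rejects with probability at most $Ke^{\lambda/8}e^{-9\lambda/8}=\tau_0$. The total is at most $4\ell^4\tau_0=\tau$. □

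### S2-2: Proof of Theorem 2.2

Put $\rho=A\bar\rho_n$ with $A\ge1$. The constants below do not depend on $A$. Take a dyadic $\eta\le\min\{1/16,1/(12L)\}$, with $c_0$ and $\omega$ from Lemma S2. Let $\delta$ be the largest dyadic number not exceeding $c_0\rho^{1/s}$. Then $K\asymp\rho^{-\nu}$, $n^c\le K\le n$, $\lambda\asymp\log n$ and $e^\lambda\le K^{1.1}$.

*Step 1: a criterion for rejection.* Condition as in S2-1. We claim that if $\sum_kP_k(\mu_k)\ge2K$, the local test rejects with probability at least $1-K^{-1/2}$.

If some nonempty cell has $\mu_k>\sqrt{8\lambda/N_k}$, then Step 2 of the algorithm rejects with probability at least $1-e^{-\lambda}$. Otherwise Lemma S1 gives $P_k(\mu_k)\le\exp(2\cdot8^{1/4}\lambda/100)\le e^{\lambda/16}$ for every $k$. The statistic in Step 4 then has mean at least $K$ and variance at most $Ke^{\lambda/4}$, while its threshold is below $K/2$. It fails to reject with probability at most $4e^{\lambda/4}/K\le K^{-1/2}$.

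*Step 2: choice of scale.* Fix $a$ with $\rho_a\ge\rho$, and apply Lemma S2. There is a dyadic $t\in[c\rho_a,2]$ such that the regular cells with $\Delta_k\in[t,2t)$ have total probability at least $c(\rho_a/t)^3$. Otherwise, summing over dyadic $t$ would contradict the lemma. Put $h=\eta t$.

Consider such a cell on which $\Delta>0$; the other sign is symmetric. On it, the mode of the residual $Y-W^\top a_h$ lies in $[\Delta_k-h,\Delta_k+3h]$. Take $j=\lfloor\Delta_k/h\rfloor-2$. Then $I_j$ lies to the left of the mode within distance $6h$, and $I_1$ lies to its left at distance at least $12h$. Since $6h\le1/L$, C1 and C4 give

$$\mathbb E(\psi_j^+\mid V)\ge h(6h)^\gamma/L,\qquad h/L\le P(\psi_j^+\ne0\mid V)\le2Lh .$$

Thus $\mu_k\ge ct^\gamma$. There are at most $4/\eta$ possible pairs $(j,\pm)$, and $p_k\le C/K$. So a single pair serves a set $\mathcal S$ of at least $cK(\rho/t)^3$ regular cells.

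*Step 3: the signal.* For $k\in\mathcal S$ we have $\mathbb EN_k\ge cn\rho^\nu t\ge n^c$. By Chernoff's bound, all these $N_k$ exceed half their means, except with probability at most $K^{-1/2}$. On that event Lemma S1 gives, for $k\in\mathcal S$,

$$P_k(\mu_k)\ge cN_k\lambda^3\mu_k^2\ge c\,n(\log n)^3\rho^\nu t^{2\gamma+1}\ge cA^3(t/\rho)^3 .$$

The last step uses $2\gamma+1\ge3$ and $t\ge c\rho$. Every other cell contributes at least $-1$. Hence $\sum_kP_k(\mu_k)\ge(cA^3-1)K\ge2K$ for large $A$. By Step 1, the chosen local test fails to reject at $a_h$ with probability at most $2K^{-1/2}$.

*Step 4: uniformity in $a$.* This failure event depends on $a$ only through $(h,j,\pm,a_h)$. Any $a$ that leads to scale $h$ satisfies $\|a-\bar\theta\|\le\rho_a\le Ch$, so only $O(1)$ grid points occur at each scale. All the chosen indices lie in the range used by Algorithm 1, and there are $O(\log n)$ scales. The total failure probability is $O(K^{-1/2}\log n)\to0$. □

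### S2-3: Proof of Theorem 2.3

The upper bounds follow from Theorems 2.1 and 2.2. It remains to bound $\rho_n^{\rm mod}$ from below.

*Densities.* Choose a continuous function $F$, smooth off $x=1$, with these properties:

- $F(x)=-|x-1|^\gamma/\gamma$ near $x=1$, and $F(x)=-|x|^\gamma/\gamma$ for $|x|\ge4$;
- $F$ is constant on $[-\frac18,\frac18]$;
- $F'>0$ on the rest of $(-\infty,1)$, and $F'<0$ on $(1,\infty)$.

Then $F(1\pm x)-F(1\pm2x)\ge cx^\gamma$ for all $x>0$. This is explicit for small and large $x$. In between it follows from compactness, since $[1-2x,1-x]$ is never contained in the flat interval.

Let $\Phi$ be even, compactly supported, smooth off zero and nonincreasing on $[0,\infty)$, with $\Phi(x)=\Phi(0)-C_1|x|^\gamma$ for $|x|\le4$. On $[-4,4]$ the derivative $F'$ is bounded, and it vanishes near zero. So for large $C_1$ and every $\mu\ge1$,

$$-\operatorname{sign}(x)(F+\mu\Phi)'(x)\ge|x|^{\gamma-1}\qquad(x\ne0,1).$$

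For $\mu\in\{0\}\cup[1,\bar\mu]$, define

$$z_v(y)=|b|^\gamma(F+\mu\Phi)(y/b)+|y|^\gamma/\gamma,$$

with $z_v=0$ if $b=0$. This function is supported in $|y|\le Ct$. On $[-\frac14,\frac14]$, the density $f_0+\Pi z_v$ is a constant plus $|b|^\gamma(F+\mu\Phi)(y/b)$. Its mode is $b$ if $\mu=0$, and zero if $\mu\ge1$. Thus $\xi_k=1\{\mu_k=0\}$.

The $r$-Hölder norm of $z_v$ is at most $C\bar\mu t^{\gamma-r}$, and $|\int z_v|\le C\bar\mu t^{\gamma+1}$. Hence C1, C4 and C5 hold for $L\ge L_0$ and small $t$, provided $\bar\mu t^{\gamma-r}\le2$. Also $\|z\|^2\le C\bar\mu^2t^{2\gamma+1}$.

*Priors.* Let $x_0,\dots,x_D$ be the extreme points of the Chebyshev polynomial of degree $D$ transplanted to $[1,\bar\mu]$. Let $l_i$ be the Lagrange weights for extrapolation to zero, so that $P(0)=\sum l_iP(x_i)$ whenever $\deg P\le D$. The $l_i$ sum to one and alternate in sign. Therefore

$$S:=\sum|l_i|=T_D\Big(\frac{\bar\mu+1}{\bar\mu-1}\Big).$$

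Take $\pi_0\propto\sum l_i^+\delta_{x_i}$ and $\pi_1\propto\delta_0+\sum l_i^-\delta_{x_i}$ as the laws of $\mu$. They share their first $D$ moments, and $\pi_1(\{0\})=2/(1+S)$. Since $z$ is affine in $\mu$, we get $m_j^0=m_j^1$ for $j\le D$. Hence

$$\Xi\le4\sum_{j>D}u^j/j!,\qquad u=C\bar\mu^2nt^{2\gamma+1+\nu}.$$

*The case $r<\gamma$.* Take $D=\lceil4\log n\rceil$, $\bar\mu=1+D^2$ and $t=c\bar\rho_n$. Then $\bar\mu t^{\gamma-r}\to0$. For small $c$ we have $u\le D/e^2$, so $\Xi\le Cn^{-4}$. Also $S\le\cosh2$.

*The case $r=\gamma$.* Take $D=\lceil\sqrt{\log n}\rceil$ and $\bar\mu=2$, and choose $t$ so that $u=e^{-4D}$. Again $\Xi\le Cn^{-4}$. Now $S=T_D(3)\le6^D$.

In both cases $K\le n$, so $K\sqrt\Xi\to0$. Moreover $K/(1+S)\to\infty$. With probability tending to one under the alternative, at least $K/(1+S)$ cubes therefore have $\xi_k=1$. Then $\rho(\theta)\ge ct/\sqrt{1+S}$, which gives both lower bounds. □

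## S3 Proofs for Section 3

### S3-1: Expansions Used in Both Upper Bounds

Suppose $\rho(\theta)\ge\rho$. By Theorem 2.2, it suffices to discard the values $a$ with $\rho\le\rho_a\le A\bar\rho_n$. To each of them attach the scale $h\in[\zeta\rho_a,2\zeta\rho_a)$, and call the pair $(h,a_h)$ *relevant*. As in S2-2, there are $O(1)$ relevant pairs at each scale.

Fix a relevant pair and put $\bar h=h/\zeta$, so that $\bar h/4\le\rho_{a_h}\le2\bar h$. Let $\Delta=W^\top\{\theta(U)-a_h\}$. Since $\rho_{a_h}\to0$, C3 implies $\sup|\Delta|\to0$ uniformly.

Conditions C4 and C5 give $f_v'(0)=0$ and $f_v''(0)\le-2/(3L)$. As $r>2$, it follows that $-L\le f_v''\le-1/(2L)$ on a fixed neighborhood of zero. Thus $G=f_V'(-\Delta)$ lies between $\Delta/(2L)$ and $L\Delta$.

Let $G_k$ be the conditional mean of $G$ in cell $k$, and put $\tilde p_k=p_k/(L\delta^q)\le1$. Take $c_0$ and $\omega$ from Lemma S2 with $\eta=1/2$. That lemma, applied at $a_h$, and Jensen's inequality give

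$$\sum_k\tilde p_k^3G_k^2\ge c_1K\bar h^2,\qquad\sum_k\tilde p_k^2G_k^2\le CK\bar h^2. \tag{S.1}$$

Put $M=mL\delta^q$, so that $M\asymp n/K\asymp nh^\nu$. By Taylor expansion of the residual density $f_V(y-\Delta)$ at $y=0$, the cell sums of the three kinds of score have means

$$\begin{aligned}
\psi_2^\pm:&\quad M\tilde p_kh^2\{\pm G_k+O(h)\},\\
\phi(\cdot/H):&\quad b_k=c_\phi M\tilde p_kH^2\tilde G_k,\qquad \tilde G_k=G_k+O(h),\\
\chi^\pm:&\quad c_\phi M\tilde p_kH^2(\pm\tilde G_k+t_k),\qquad 2\bar h/L\le t_k\le2L\bar h .
\end{aligned}\tag{S.2}$$

The expected window counts are at most $CMh$ for the first score and $CMH$ for the other two.

The constants in (S.1) and (S.2) do not depend on $\zeta$. We fix $\zeta$ small enough that the $O(h)$ terms are absorbed in the mean calculations below, and afterwards treat $\bar h\asymp h$. Finally, write

$$S_1=Mh^5,\qquad S_2=MH^3h^2=Mh^\kappa\ge S_1 .$$

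### S3-2: Proof of Theorem 3.1

*Upper bound.* Let $\rho=A'n^{-1/(\kappa+\nu/2)}$. Run Algorithm 1 at level $\tau/2$, and add a local test at each scale $h=2^i\zeta\rho\le\zeta$, $i\ge0$, with cells as in Algorithm 2. It uses $Q=\sum_kA_{1k}A_{2k}$, with both scores equal to $\phi(\cdot/H)$, and rejects when

$$Q>c_1c_\phi^2KM^2H^4\bar h^2/8 .$$

For a relevant pair, (S.1) and (S.2) show that $\mathbb EQ=\sum b_k^2$ is at least twice the threshold. Under a null law in $\mathcal P_{r,2}$, at the grid point of the true value, we have $|G|\le Lh$. The expansion of $b_k$ holds at every scale, so $\mathbb EQ\le CKM^2H^4h^2$. For small $\zeta$ this is at most half the threshold.

In both cases Lemma S3(ii) gives $\mathrm{Var}(Q)\le CKM^2H^2(1+S_2)$. For large $A'$, each error probability is therefore at most

$$\frac{C}{\min\{KS_2^2,KS_2\}}\le\frac C{nh^{\kappa+\nu/2}} .$$

The sums over scales and relevant pairs are geometric. They are below $\tau/2$ when $A'$ is large.

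*Lower bound.* Let $H=t^{1/(r-1)}$. Take an even smooth $\chi_0$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero off $[-2,2]$, with $|\chi_0'|\le2$. Put

$$z_v^*(y)=b\,y\,\chi_0(y/H).$$

Then $\int z_v^*=0$, $|(z^*_v)'|\le5t$ and $\|z^*\|^2\le Ct^2H^3=Ct^\kappa$. Its $r$-Hölder norm is at most $CtH^{1-r}=C$.

For $|\xi|\le1$, the density $f_0+\xi z_v^*$ has derivative $\xi b-y$ on $|y|\le H$. Its second derivative is $-1+O(t/H)$ on $[-\frac14,\frac14]$, and $t/H\to0$. So its mode is $\xi b$, and C1, C4 and C5 hold.

Take $z=0$ under the null, and $z=\pm z^*$ with equal probabilities under the alternative. The first moments agree. With $t=cn^{-1/(\kappa+\nu/2)}$ we obtain

$$K\Xi\le CK(nt^{\kappa+\nu})^2\le C(nt^{\kappa+\nu/2})^2,$$

which is small for small $c$. Lemma S4 completes the proof. □

### S3-3: Proof of Theorem 3.2, Level and Upper Bounds

Under $\mathcal N$, (2.1) shows that each of the five tests satisfies the condition of Lemma S3(i) at the grid point of the true value. For the cubic tests, the first two factors have the same mean. The level is thus at most $\tau/2+5\sum_i\tau/(20i^2)\le\tau$.

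For power, fix a relevant pair. We bound from below the ratio $\mathcal R$ of Lemma S3(ii).

*Quadratic test.* By (S.1) and (S.2), $\mathbb EQ\ge cKM^2h^6$ and $\sigma^2\le CKM^2h^2(1+S_1)$. Therefore

$$\mathcal R\ge c\min\{KS_1,KS_1^2\}\ge c\min\{nh^5,(nh^{5+\nu/2})^2\}. \tag{S.3}$$

For the other tests, Bernstein's inequality gives $\max_k|B_k-b_k|\le\Lambda$ except with probability $O(1/n)$. Condition on part 0 on this event. By (S.1), the sum of $\tilde p_k^3G_k^2$ is at least $c_1K\bar h^2/2$ either over $\mathcal B$ (Case 1) or over its complement (Case 2).

*Case 1: linear tests.* On $\mathcal B$ we have $2/3\le B_k/b_k\le2$. The means of the two linear statistics add up to

$$\sum_{k\in\mathcal B}|B_k|M\tilde p_kh^2\{|\tilde G_k|+O(h)\}\ge M^2H^2h^2\Big(c\sum_{k\in\mathcal B}\tilde p_k^2G_k^2-CKh^2\Big)\ge cKM^2H^2h^4 .$$

For both of them, $\sigma^2\le CMh\sum_kb_k^2\le CKM^3H^4h^3$. Hence one of them has

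$$\mathcal R\ge cKS_1\ge cnh^5 . \tag{S.4}$$

*Case 2: cubic tests.* Off $\mathcal B$ we have $|b_k|\le\min\{3\Lambda,CMH\}$. Considering $MH\le1$ and $MH>1$ separately gives $b_k^2\le CMH\log^4n$. On the other hand, in Case 2, $\sum_{k\notin\mathcal B}b_k^2\ge cKM^2H^4h^2$. So this case can occur only if

$$S_1\le S_2\le C\log^4n . \tag{S.5}$$

It follows that, off $\mathcal B$, the squared means of the cell sums of $\chi^\pm$ are also at most $CMH\log^4n$. Both cubic statistics therefore have

$$\sigma^2\le C(MH\log^4n)^2KMh(1+S_1)\le CKM^3H^2h\log^{12}n .$$

For their means, note that when $\zeta$ is small,

$$\sum_\pm(\pm\tilde G_k+t_k)^2\{\pm G_k+O(h)\}=4t_k\tilde G_kG_k+O(h)(\tilde G_k^2+t_k^2)\ge c\bar hG_k^2-Ch\bar h^2 .$$

Multiply by $c_\phi^2M^3\tilde p_k^3H^4h^2$ and sum over $k\notin\mathcal B$. The two means add up to at least $cKM^3H^4h^5$. Hence one of the cubic tests has

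$$\mathcal R\ge cKS_1S_2^2/\log^{12}n\ge cn^3h^{5+2\kappa+2\nu}/\log^{12}n . \tag{S.6}$$

*Conclusion.* Suppose $nh^E\ge1$. If $E=5+\nu/2$, use (S.3). Otherwise use (S.4) or (S.6), according to the case. In each situation some test has $\mathcal R\ge cnh^E/\log^{12}n$. Since $\tau_h^{-2}\le C\log^4n$, summing over relevant pairs bounds the failure probability by $C\log^{16}n/(n\rho^E)+o(1)$. This tends to zero for $\rho=(\log^{17}n/n)^{1/E}$.

If $\kappa+\nu<5$, then $S_2\asymp nh^{\kappa+\nu}\ge n^c$ at every scale, so (S.5) excludes Case 2. With $\rho=A'n^{-1/5}$, (S.4) bounds the failure probability by

$$C\sum_{2^i\ge\zeta A'}i^42^{-5i}+o(1).$$

This is below $\tau$ for large $A'$. □

### S3-4: Proof of Theorem 3.2, Lower Bounds

We keep $H$, $\chi_0$ and $z^*$ from S3-2.

*The bound $n^{-1/5}$.* Compare the alternative $z=z^*$ in all cubes with

$$z_v(y)=z_v^*(y)-b\,y\,\chi_0\big(y/(6b)\big),$$

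where $z_v=0$ if $b=0$. The second density has derivative $-y$ for $|y|\le6|b|$. Elsewhere in $[-\frac14,\frac14]$ its derivative is within $6|b|$ of $-y$. It is therefore unimodal about zero and defines a law in $\mathcal N$. The squared Hellinger distance per observation is at most $Ct^5$. Taking $t=cn^{-1/5}$ gives $\rho_n^{\rm uni}\ge cn^{-1/5}$, which settles the case $\kappa+\nu\le5$.

Now assume $\kappa+\nu>5$. We build a null prior that imitates the smooth alternative by placing tall narrow spikes in a few cubes.

*Step 1: parameters.* Let $t=(n\log^3n)^{-1/E}$, and put

$$\sigma_0=t^{\nu/2},\qquad\sigma_1=t^{(5+\nu-E)/2},\qquad\sigma_2=t^{(\kappa+\nu-E)/2}.$$

Since $E\le5+\nu/2$ and $3E\le5+2\kappa+2\nu$,

$$\sigma_1^2\le\sigma_0,\qquad\sigma_1\sigma_2^2\le\sigma_0,\qquad\kappa+\nu-E\ge(\kappa+\nu-5)/3>0 . \tag{S.7}$$

Let $k_0=\nu/(\kappa+\nu-E)$, so that $\sigma_2^{k_0}=\sigma_0$. Define

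$$D=\max\{4,\lfloor k_0\rfloor\},\qquad R_0=\max\{1,(\sigma_1\sigma_2/\sigma_0)^{2/3}\}.$$

By (S.7), $R_0^{3/2}\le1/\sigma_2$ and $R_0^{3/2}\le\sigma_2/\sigma_1=(H/t)^{3/2}$. In particular $\sigma_2R_0\le1$, $tR_0\le H$ and $\sigma_1R_0^3\le1$. We also claim that

$$\sigma_1R_0^{D-3/2}\le1,\qquad\sigma_1^2R_0^{D-4}\le\sigma_0,\qquad t^3R_0^{D-2}\to0 . \tag{S.8}$$

For $D=4$ this follows from the preceding bounds. For $D\ge5$ we have $D\le k_0$, $\sigma_1\le\sigma_2^{k_0-2}$ and $R_0\le\sigma_2^{-2/3}$. The first two quantities are then at most $\sigma_2^{k_0/3-1}\le1$ and $\sigma_2^{k_0}=\sigma_0$. Moreover, $k_0\ge5$, $\kappa>2$ and (S.7) imply $\nu<15/2$. So the third quantity is at most $t^{3-\nu/3}\to0$.

*Step 2: amplitudes.* Under the alternative take $z=\xi z^*$, with

$$\xi\sim\pi_1=\tfrac12\delta_0+\tfrac12\mathrm{Unif}[-\tfrac12,\tfrac12].$$

Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/24$. These laws lie in $\mathcal P_{r,2}$, and $\rho(\theta)\ge ct$ with probability tending to one.

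Under the null, a cube is either *rare* or *ordinary*. A rare cube has a type $\omega$ with $1/R_0<|\omega|<1$, drawn from the sub-probability density $c_3|\omega|^D$. Its amplitude is $\xi=-1/(24\omega)$. The moments of order $0,\dots,D$ of this part of the law of $\xi$ are $O(c_3)$.

Let $\varrho$ be the polynomial of degree at most $D$ on $[-\frac12,\frac12]$ that has these same moments. It is even, and $|\varrho|\le1/4$ if $c_3$ is small. For ordinary cubes, let $\xi$ follow the sub-probability measure $\pi_1(d\xi)-\varrho(\xi)d\xi$. The two parts have total mass one, and $\xi$ has the same first $D$ moments under both priors.

*Step 3: restoring the mode.* Define a random measure on $(0,\infty)$ by

$$\Gamma(dx)=\begin{cases}x\,dx,&x\le1/R_0,\\ c_3^{-1}\omega^{1-D}\,1\{\text{rare},\ \omega>0\}\,\delta_\omega(dx),&1/R_0<x<1,\\ \big[(x-\xi)_+-\{g_1(x)+g_2(x)\xi\}1\{\text{ordinary}\}\big]dx,&x\ge1,\end{cases}$$

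and put $\Gamma^\circ(dx)=\Gamma(dx)-(x-\xi)dx$. For $x\ge1$, choose the numbers $g_1(x),g_2(x)$ so that $\mathbb E\Gamma^\circ=\mathbb E(\xi\Gamma^\circ)=0$ at $x$.

The Gram matrix of $(1,\xi)$ on ordinary cubes is uniformly nonsingular. Hence

$$|g_1(x)|+|g_2(x)|\le C\,\mathbb E(\xi^21\{\xi>x\})\le Cc_3x^{1-D}.$$

On ordinary cubes $x-\xi\ge1/2$ for $x\ge1$, so $\Gamma\ge0$ when $c_3$ is small. Also $\Gamma^\circ$ vanishes beyond $R_0$.

On the middle interval, $\mathbb E\Gamma(dx)=x\,dx$ and $\mathbb E\{\xi\Gamma(dx)\}=-dx/24$. So $\mathbb E\Gamma^\circ=\mathbb E(\xi\Gamma^\circ)=0$ there too. On the first interval, $\Gamma^\circ=\xi\,dx$.

Put $\Psi(x)=\Gamma^\circ((x,\infty))$ for $x>0$. Define it for $x<0$ by the reflection $(x,\xi,\omega)\mapsto(-x,-\xi,-\omega)$, which preserves the prior. Then

$$\mathbb E\Psi=0,\qquad|\mathbb E\{\xi\Psi(x)\}|=(1/R_0-|x|)_+/24 . \tag{S.9}$$

Let $R=1/|\omega|$ on rare cubes and $R=1$ on ordinary cubes. The atom of $\Gamma$ contributes to $\Psi$ a step of height $CR^{D-1}$ and width $1/R$. On a rare cube, the rest of $\Psi$ is $O(R^2)$ and supported in $[-R,R]$. On an ordinary cube, $|\Psi(x)|\le C\min\{1,|x|^{2-D}\}$. Since $D\ge4$,

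$$|\xi|\le R\le R_0,\qquad\|\Psi\|_2\le CR^{D-3/2},\qquad\|\Psi\|_1\le C(R^3+R^{D-2}),\qquad\mathbb ER^{D+1}\le C\log n . \tag{S.10}$$

Under the null take $z=\xi z^*+z^\circ$, where $z_v^\circ(y)=b^2\Psi(y/b)$ and $z_v^\circ=0$ if $b=0$. The function $z_v^\circ$ is supported in $|y|\le tR_0\le H$. By (S.8) and (S.10), $\int z_v\to0$ uniformly.

On $|y|\le H$, with $x=y/b$, the density is a constant plus $b^2\{-x^2/2+\xi x+\Psi(x)\}$. For $x>0$ the expression in braces has derivative $-\Gamma\le0$, and by reflection it is nondecreasing for $x<0$. On $H\le|y|\le2H$, the perturbation has slope at most $5|\xi|t<H$, so monotonicity persists. The density is thus positive and unimodal about zero, possibly with a jump there. All these laws belong to $\mathcal N$.

*Step 4: distance between the mixtures.* Expand $m_j^0-m_j^1$ into terms with $i$ factors $z^*$ and $l=j-i$ factors $z^\circ$. We have

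$$(n/K)^{1/2}\|z^*\|\le C\sigma_2\log^{-3/2}n,\qquad(n/K)^{1/2}\|z^\circ\|\le C\sigma_1\|\Psi\|_2\log^{-3/2}n .$$

By the triangle inequality,

$$\sqrt\Xi\le\sum_{i+l\ge1}(C\log^{-3/2}n)^{i+l}\,\Theta_{il},$$

where in general we may take $\Theta_{il}=\sigma_2^i\sigma_1^l\,\mathbb ER^{i+l(D-3/2)}$. For low orders we use the cancellations instead. In every case $\Theta_{il}\le C\sigma_0\log n$, as follows.

- If $l=0$ and $i\le D$, the term vanishes by moment matching.
- If $l=0$ and $i>D$, then $\Theta_{il}\le C(\sigma_2R_0)^{i-D-1}\sigma_2^{D+1}\log n$, and $D+1>k_0$.
- If $l=1$ and $i=0$, the term vanishes by (S.9).
- If $l=1$ and $i=1$, (S.9) allows $\Theta_{11}=\sigma_1\sigma_2R_0^{-3/2}\le\sigma_0$.
- If $l=1$ and $i\ge2$, then $\Theta_{il}\le C(\sigma_2R_0)^{i-2}\sigma_1\sigma_2^2\log n$, and (S.7) applies.
- If $l\ge2$, then $\Theta_{il}\le C(\sigma_2R_0)^i(\sigma_1R_0^{D-3/2})^{l-2}\sigma_1^2R_0^{D-4}\log n$, and (S.8) applies.

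Since $K\sigma_0^2\le1$, we obtain $\sqrt{K\Xi}\le C\log^{-1/2}n\to0$. The alternative prior gives mass $1/2$ to $z=0$, so Lemma S4 yields $\rho_n^{\rm uni}\ge ct=c(n\log^3n)^{-1/E}$. □
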